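# Short proofs for implicit designs in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** How little is needed to prove that a regression estimates a causal contrast exactly when the true design is an implicit design? This is the main theorem of Chen (2024). We prove it at full strength in three sentences, but the argument is Chen's own in compressed form, and we have not found an essentially simpler one. We do simplify the two longest proofs in that paper, which establish consistency of estimated implicit designs and characterize implicit designs in unbalanced panels. The new arguments also give a finite-sample error bound, cover overdetermined systems, and dispense with staggered adoption.

## 1. Introduction

A regression coefficient is often called causal on the grounds that treatment is as good as randomly assigned. Chen (2024) asks which assignment probabilities could support such a claim. His Theorem 2.1, which becomes Theorem 1 in Chen (2026), says that they must solve a linear system determined by the regression. The solutions are called *implicit designs*. Using the theorem raises three questions:

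(Q1) Why must the true design solve the system?

(Q2) Why does the estimated system have a nearby solution?

(Q3) What are the solutions for two-way fixed effects (TWFE) regressions?

Our aim was a simpler answer to (Q1), and **we fall short of that aim**. Chen shifts the potential outcomes and reads off the resulting change in the estimand. Our proof is shorter on the page, but it is the same computation. Remark 2.1 explains why we see no further step to remove.

For (Q2), Chen's Proposition 3.5 controls singular values with the Hoffman–Wielandt inequality, bounds the angle between two null vectors, and then bounds the error from normalizing them. None of these steps is needed. Two designs differ by a vector whose entries sum to zero, and on such vectors the system is injective. The triangle inequality and a dimension count then give existence, uniqueness, and an error bound together.

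For (Q3), Chen's Proposition 4.5 uses a Frisch–Waugh–Lovell theorem, expands the normal equations coordinate by coordinate, and runs a linear independence argument twice. We use one identity between nested projections and apply linear independence once. His Propositions 4.3(ii) and 4.4 follow from the same calculation.[^1]

Several ingredients are borrowed. Level irrelevance is due to Blandhol *et al.* (2022), and Zhao, Ding and Li (2025) characterize it for interacted two-stage least squares. Restricting to sum-zero vectors is a standard device in perturbation bounds for stationary distributions (Seneta, 1988; Kirkland, Neumann and Sze, 2008), and we combine it with the textbook perturbation argument for linear systems. Projection matrices are standard for fixed effects (Wansbeek and Kapteyn, 1989; Arkhangelsky *et al.*, 2021). The idea of comparing units over a commonly observed period is Chen's.

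Sections 2–4 take up the three questions in order, and Section 5 concludes. Appendix A contains the proofs, which invoke no result from Chen's paper.

[^1]: These comparisons are with the proofs in the July 2024 version. For the July 2026 revision, we have compared the main theorem and its derivation in the text, but not the appendices.

## 2. Potential weights and implicit designs

We use the framework of Chen (2024). Unit $i\in[n]$ receives a random treatment $\mathbf W_i$ from a set $\mathcal W$ of size $J+1\ge2$. Its potential outcomes $\mathbf y_i(\mathbf w)\in\mathbb R^T$ and regressors $\mathbf z_i(\mathbf w)\in\mathbb R^{T\times K}$ are fixed. The *true design* $\boldsymbol\pi^*$ collects the probabilities $\pi_i^*(\mathbf w)=\mathrm P(\mathbf W_i=\mathbf w)$.

### 2.1. The regression and its potential weights

Let
$$G_n(\boldsymbol\pi)=\frac1n\sum_{i,\mathbf w}\pi_i(\mathbf w)\,\mathbf z_i(\mathbf w)'\mathbf z_i(\mathbf w),$$
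and assume that $G_n\equiv G_n(\boldsymbol\pi^*)$ is invertible. For a given $\Lambda\in\mathbb R^{k\times K}$, the coefficients of interest are
$$\boldsymbol\tau=\Lambda G_n^{-1}\cdot\frac1n\sum_{i,\mathbf w}\pi_i^*(\mathbf w)\,\mathbf z_i(\mathbf w)'\mathbf y_i(\mathbf w).\tag{2.1}$$
The *potential weights* are the $k\times T$ matrices $\boldsymbol\rho_i(\mathbf w)=\Lambda G_n^{-1}\mathbf z_i(\mathbf w)'$. We collect them in a linear map
$$R_i:\mathbb R^{\mathcal W}\to\mathbb R^{k\times T},\qquad R_ip=\sum_{\mathbf w}p(\mathbf w)\boldsymbol\rho_i(\mathbf w).$$

### 2.2. Causal contrasts and the main theorem

**Definition 2.1** (Causal contrast). The estimand $\boldsymbol\tau$ is a vector of *causal contrasts* if, for all $c_1,\dots,c_n\in\mathbb R^T$, replacing every $\mathbf y_i(\mathbf w)$ by $\mathbf y_i(\mathbf w)+c_i$ leaves it unchanged.

**Definition 2.2** (Implicit design). An *implicit design* is a tuple $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ satisfying
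$$R_i\pi_i=0,\qquad 1'\pi_i=1\qquad\text{for all }i.\tag{2.2}$$
It is *proper* if its entries are nonnegative, and *Gram-consistent* if in addition $G_n(\boldsymbol\pi)=G_n$.

**Theorem 2.1** (Chen, 2024, Theorem 2.1). *The estimand $\boldsymbol\tau$ is a vector of causal contrasts if and only if $\boldsymbol\pi^*$ is an implicit design. In that case, if there is only one implicit design, it equals $\boldsymbol\pi^*$ and is proper and Gram-consistent.*[^2]

[^2]: The 2024 statement reads "it is equal to some implicit design," and its proof shows that "it" means $\boldsymbol\pi^*$. The 2026 statement adds that $\boldsymbol\tau$ equals the implicit estimand $\frac1n\sum_{i,\mathbf w}\pi_i^*(\mathbf w)\boldsymbol\rho_i(\mathbf w)\mathbf y_i(\mathbf w)$, which is (2.1) itself.

**Remark 2.1** (Room for simplification). Apart from definitions, the proof uses one fact: a matrix that annihilates every vector is zero. That fact is itself a special case of the theorem. Take $K=nT$ and let $\mathbf z_i(\mathbf w)$ be the $i$th block of $T$ rows of $I_{nT}$. Then $G_n=I_{nT}/n$, a stacked shift $c$ changes $\boldsymbol\tau$ by $\Lambda c$, and $R_i\pi_i^*$ is $n$ times the $i$th block of columns of $\Lambda$. The theorem then says that $\Lambda c=0$ for all $c$ if and only if $\Lambda=0$. This is not a formal lower bound on proof length, but it shows that the proof uses nothing stronger than what it proves. ■

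## 3. Estimating implicit designs

We use the Euclidean norm on $\mathbb R^{\mathcal W}$ and the Frobenius norm on $\mathbb R^{k\times T}$. Define
$$D=\{d\in\mathbb R^{\mathcal W}:1'd=0\},\qquad \kappa_i=\min_{d\in D,\ \|d\|=1}\|R_id\|.$$
The space $D$ has dimension $J$. When an implicit design exists, it is unique exactly when every $\kappa_i$ is positive.

**Example 3.1** (Binary treatment). If $k=T=J=1$, then $\kappa_i=|\rho_i(1)-\rho_i(0)|/\sqrt2$. It measures the denominator of the solution $\pi_i(1)=-\rho_i(0)/(\rho_i(1)-\rho_i(0))$. ■

Replacing $G_n$ by $\hat G_n=\frac1n\sum_i\mathbf z_i(\mathbf W_i)'\mathbf z_i(\mathbf W_i)$ gives estimates $\hat{\boldsymbol\rho}_i(\mathbf w)$ and $\hat R_i$. An *estimated implicit design* solves (2.2) with $\hat R_i$ in place of $R_i$. Let $\delta_i$ be the operator norm of $\hat R_i-R_i$, with $\delta_i=\infty$ if $\hat G_n$ is singular.

**Proposition 3.1.** *Suppose $\boldsymbol\tau$ is a vector of causal contrasts and $\delta_i<\kappa_i$. Then $\|\hat R_ip\|$ has a unique minimizer $\hat\pi_i$ subject to $1'p=1$, and*
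$$\|\hat\pi_i-\pi_i^*\|\le\frac{\delta_i}{\kappa_i-\delta_i}.\tag{3.1}$$
*If $kT=J$, then $\hat\pi_i$ is the unique solution of $\hat R_ip=0$, $1'p=1$.*

We call $\hat{\boldsymbol\pi}$ the *least-squares design*. Now consider a sequence of populations with $k,T,J$ fixed and $n\to\infty$. Chen's hypothesis that the potential weights are uniformly consistent, entry by entry, is equivalent to
$$\max_{i\in[n]}\delta_i\xrightarrow{p}0.\tag{3.2}$$

**Corollary 3.2** (Chen, 2024, Proposition 3.5). *Let $T=1$ and $k=J$, and let $\sigma_{iJ}$ be the $J$th largest singular value of the $J\times(J+1)$ matrix $R_i$. Suppose that $\boldsymbol\tau$ is a vector of causal contrasts, that $\liminf_n\min_i\sigma_{iJ}>\epsilon>0$, and that (3.2) holds. With probability tending to one, there is exactly one estimated implicit design $\hat{\boldsymbol\pi}$, and its entries are less than $2$ in absolute value. However $\hat{\boldsymbol\pi}$ is defined off this event,*
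$$\max_{i,\mathbf w}|\hat\pi_i(\mathbf w)-\pi_i^*(\mathbf w)|\xrightarrow{p}0.$$

## 4. Theoretical applications to panels

Let $\mathcal W\subset\{0,1\}^T$ be a set of treatment paths. Unit $i$ is observed in the periods $\mathcal T_i\subset[T]$, and $\mathcal T\subset\bigcap_i\mathcal T_i$ is a nonempty common period. We study $\tau$ in
$$Y_{it}=\alpha_i+\gamma_t+\tau W_{it}+\xi'x_{it}+\epsilon_{it},\qquad t\in\mathcal T_i,\tag{4.1}$$
where the covariates may be absent.

### 4.1. Implicit designs of TWFE regressions

Let $M_i$ be the orthogonal projection of $\mathbb R^T$ onto the sum-zero vectors supported on $\mathcal T_i$. It demeans a vector over $\mathcal T_i$ and sets the other entries to zero. Define $M$ in the same way for $\mathcal T$. The range of $M$ lies in that of $M_i$, so
$$MM_i=M.\tag{4.2}$$

After the within transformation, (4.1) has
$$\mathbf z_i(\mathbf w)=M_i[\mathbf w,\ F,\ \mathbf x_i],\qquad\Lambda=e_1'.$$
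Here $F$ consists of the first $T-1$ columns of $I_T$, which normalizes one time effect. The rows of $\mathbf x_i$ are the $x_{it}'$, with zeros in unobserved periods. We continue to assume that $G_n$ is invertible.

Write $\mu(p)=\sum_{\mathbf w}p(\mathbf w)\mathbf w$, $\bar\pi=\frac1n\sum_i\pi_i^*$, and $\bar{\mathbf x}=\frac1n\sum_i\mathbf x_i$. Let $b$ be the coefficient on $M_i\mathbf x_i$ in the population regression of $M_i\mathbf W_i$ on $M_i[F,\mathbf x_i]$. Terms involving $b$ are zero when there are no covariates.

**Definition 4.1** (Chen, 2024). The set $\mathcal W$ has *rich variation* on $\mathcal T$ if the restrictions to $\mathcal T$ of its nonzero paths, together with the all-ones vector, form a linearly independent family.

**Proposition 4.1.** *For the specification (4.1):*

*(i) Every implicit design satisfies $M\mu(\pi_i-\bar\pi)=M(\mathbf x_i-\bar{\mathbf x})b$ for all $i$.*

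*(ii) Without covariates, $(\bar\pi,\dots,\bar\pi)$ is an implicit design if and only if*
$$\sum_iM_i\,\mu(\pi_i^*-\bar\pi)=0.\tag{4.3}$$

*(iii) Without covariates and with rich variation on $\mathcal T$, no other tuple is an implicit design.*

Three results of Chen (2024) are special cases.

- **Unbalanced panels (his Proposition 4.5).** Let $Q_i(\mathbf w)$ be the mean of $\mathbf w$ over $\mathcal T_i$. Coordinate $t$ of (4.3) reads
$$\sum_{i:\,t\in\mathcal T_i}\sum_{\mathbf w}\big(\pi_i^*(\mathbf w)-\bar\pi(\mathbf w)\big)\big(\mathbf w_t-Q_i(\mathbf w)\big)=0,$$
which is his condition (4.8). By (ii) and (iii), under rich variation an implicit design exists exactly when this holds for all $t$, and it is then $(\bar\pi,\dots,\bar\pi)$. Staggered adoption is not needed.

- **Balanced panels (his Proposition 4.3(ii)).** Take $\mathcal T=[T]$. Then $M_i=M$, so (4.3) always holds. Under staggered adoption with no always-treated path, the nonzero paths and $1_T$ have their first nonzero entries in distinct positions, so variation is rich. The sample version follows by replacing $\pi_i^*$ with the point mass at $\mathbf W_i$.

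- **Time-varying covariates (his Proposition 4.4).** With $\mathcal T=[T]$, the kernel of $M$ is spanned by $1_T$. If an implicit design exists, (i) therefore gives $(\mathbf x_i-\bar{\mathbf x})b\in\operatorname{span}(\mathcal W\cup\{1_T\})$.

### 4.2. Estimation in unbalanced panels

Chen (2024, Section 4.2.3) notes that in unbalanced panels the sample equations usually have no solution, even under random assignment. The least-squares design remains consistent.

**Corollary 4.2.** *Fix $T$, $\mathcal W$ and $\mathcal T$, with rich variation on $\mathcal T$. If $\tau$ in (4.1) is a causal contrast and (3.2) holds, then the least-squares design is unique with probability tending to one, and $\max_i\|\hat\pi_i-\pi_i^*\|\xrightarrow{p}0$.*

## 5. Discussion and conclusion

Chen's main theorem follows from one evaluation of a linear map, and we have only compressed its proof. The substantive savings are in estimating and solving the resulting equations, where it pays to work with differences of designs. These differences lie in $D$, and the behavior of $R_i$ on $D$ governs both uniqueness and stability.

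The least-squares design needs care in practice. Its entries may be negative, and a minimizer exists whether or not the regression is causal. Its existence is therefore no evidence for a causal interpretation, and the bound (3.1) presumes that interpretation.

## Appendix A. Proofs

**Proof of Theorem 2.1.** By (2.1), the shift in Definition 2.1 adds $\frac1n\sum_i(R_i\pi_i^*)c_i$ to $\boldsymbol\tau$. This vanishes for all $c_1,\dots,c_n$ exactly when every matrix $R_i\pi_i^*$ is zero, which is (2.2) because $1'\pi_i^*=1$. A unique implicit design must then be $\boldsymbol\pi^*$, which is nonnegative and satisfies $G_n(\boldsymbol\pi^*)=G_n$ by definition. □

**Proof of Proposition 3.1.** Drop the index $i$. For $d\in D$, the triangle inequality gives $\|\hat Rd\|\ge(\kappa-\delta)\|d\|$, so $\hat R$ is injective on $D$.

Write $p=\pi^*+d$ with $d\in D$. The norm $\|\hat R\pi^*+\hat Rd\|$ is minimal exactly when $\hat Rd$ is the orthogonal projection of $-\hat R\pi^*$ onto the subspace $\hat RD$. By injectivity, exactly one $d$ achieves this. Since $R\pi^*=0$ by Theorem 2.1 and $\|\pi^*\|\le1$, this $d$ satisfies
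$$(\kappa-\delta)\|d\|\le\|\hat Rd\|\le\|\hat R\pi^*\|=\|(\hat R-R)\pi^*\|\le\delta.$$
If $kT=J$, the $J$-dimensional subspace $\hat RD$ is all of $\mathbb R^{k\times T}$, so the minimum is zero. □

**Proof of Corollary 3.2.** For large $n$, every $\sigma_{iJ}$ exceeds $\epsilon$. The kernel of $R_i$ is then a line, spanned by $\pi_i^*$ by Theorem 2.1. Write $d\in D$ as $a\pi_i^*+u$ with $u\perp\pi_i^*$. Summing entries gives $a=-1'u$, so
$$\|d\|^2\le(1'u)^2+\|u\|^2\le(J+2)\|u\|^2,\qquad\|R_id\|=\|R_iu\|\ge\epsilon\|u\|.$$
Hence $\kappa_i\ge\kappa\equiv\epsilon/\sqrt{J+2}$ for every $i$.

By (3.2), $\max_i\delta_i<\kappa/2$ with probability tending to one. On that event, Proposition 3.1 gives a unique estimated implicit design, with
$$\max_i\|\hat\pi_i-\pi_i^*\|\le\frac2\kappa\max_i\delta_i<1.$$
This yields both the bound on the entries and the convergence. □

**Proof of Proposition 4.1.** As $G_n$ is positive definite, we may write $G_n^{-1}e_1=v\,(1,-g',-\tilde b')'$ with $v=e_1'G_n^{-1}e_1>0$. The rows of $G_n(G_n^{-1}e_1)=e_1$ after the first say that
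$$\sum_i[F,\mathbf x_i]'M_i\big(\mu(\pi_i^*)-Fg-\mathbf x_i\tilde b\big)=0.$$
These are the normal equations defining $b$, so $\tilde b=b$. Put $\theta=Fg$. Since $1_T'M_i=0$ and the columns of $F$ together with $1_T$ span $\mathbb R^T$,
$$\sum_iM_i\big(\mu(\pi_i^*)-\theta-\mathbf x_ib\big)=0.\tag{A.1}$$
Moreover, $\boldsymbol\rho_i(\mathbf w)'=\mathbf z_i(\mathbf w)G_n^{-1}e_1=vM_i(\mathbf w-\theta-\mathbf x_ib)$. So a tuple with $1'\pi_i=1$ for all $i$ is an implicit design if and only if
$$M_i\big(\mu(\pi_i)-\theta-\mathbf x_ib\big)=0\quad\text{for all }i.\tag{A.2}$$

(i) Subtract $1/n$ times (A.1) from (A.2), multiply on the left by $M$, and use $MM_i=M$.

(ii) Let $h=\mu(\bar\pi)-\theta$. By (A.1), the left side of (4.3) equals $-\sum_iM_ih$. Because $h'\sum_iM_ih=\sum_i\|M_ih\|^2$, this vanishes if and only if every $M_ih$ does. That is (A.2) for $\pi_i=\bar\pi$.

(iii) Let $\boldsymbol\pi$ be an implicit design and put $d=\pi_i-\bar\pi\in D$. By (i), $M\mu(d)=0$, so $\sum_{\mathbf w\ne0}d(\mathbf w)\mathbf w$ is constant on $\mathcal T$. Rich variation forces $d(\mathbf w)=0$ for all $\mathbf w\neq0$, and $1'd=0$ then gives $d=0$. □

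**Proof of Corollary 4.2.** The argument for (iii) shows that $d\mapsto M\mu(d)$ is injective on $D$. Thus $\|M\mu(d)\|\ge\kappa_0\|d\|$ on $D$, for some $\kappa_0>0$ depending only on $\mathcal W$ and $\mathcal T$. For $d\in D$, the formula for $\boldsymbol\rho_i(\mathbf w)$ above and (4.2) give
$$\|R_id\|=v\|M_i\mu(d)\|\ge v\|M\mu(d)\|\ge v\kappa_0\|d\|.$$
By Cauchy–Schwarz and $\|M_i\mathbf w\|^2\le T$,
$$1\le(e_1'G_n^{-1}e_1)(e_1'G_ne_1)\le vT.$$
Hence $\kappa_i\ge\kappa_0/T$ for all $i$ and $n$. Proposition 3.1 and (3.2) complete the proof. □
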